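# Saddle Point Weights and Convex Geometries in Multiple Objective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehrgott and Wiecek showed that a Pareto point of a convex multiple objective program yields a saddle point when any nonempty set of objectives is placed in the Lagrangian and the others are kept as constraints. Their weights are nonnegative, but some may vanish. We determine how far this result can be improved. When the number of variables is unrestricted, three rules characterize the families of weight cones of convex programs. The patterns of positive weights are exactly the extreme point maps of convex geometries. Each pattern on $Q$ objectives is realized by an unconstrained $C^\infty$ convex program in $2Q$ variables, whereas some patterns require exponentially many variables in any unconstrained real-analytic convex program. For nonconvex programs and the augmented Lagrangian, the patterns are also characterized, and all occur for polynomials in one variable. Finally, for compact mixed-integer convex programs with $p$ integer and $n$ continuous variables, we find the exact worst-case number of objectives that must be kept as constraints for the augmented Lagrangian to have a saddle point. It is $\min\{Q-1,2^pn\}$.

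**AMS Subject Classification:** 90C29, 90C26, 90C46, 52A01

**Key words:** Convex geometries, Lagrangian functions, Pareto points, Proper efficiency, Saddle points

## 1. Introduction

A weighted sum of objective functions certifies Pareto optimality when all its weights are positive. For convex programs, Geoffrion [11] showed that such weights exist precisely at proper Pareto points. Several conditions reach the remaining points by treating some objectives as constraints. One may minimize each objective subject to bounds on all the others [4]. Zlobec [18] and van Rooyen et al. [15] restricted the Lagrangian by means of suitable index sets. Che et al. [6] characterized the Pareto points of a closed convex set by a finite sequence of weighted sums, each optimized over the solutions of the preceding one.

Ehrgott and Wiecek [9] allowed the objectives in the Lagrangian to be chosen freely. Their Corollary 2 states that, at a Pareto point of a convex program, every nonempty set of objectives admits a saddle point with nonnegative weights, not all zero. They observed that positive weights give proper Pareto optimality in the corresponding subproblem, and that such weights need not exist. For nonconvex programs they applied Rockafellar's augmented Lagrangian [13] to the scalarization of Charnes and Cooper [5], under growth and stability assumptions.

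These results concern one set of objectives at a time, or one sequence of sets. The purpose of this article is to describe the weights of all the sets together. We ask which families of weights can occur, and how many objectives must be kept as constraints before all the others can receive positive weight.

The answers are related to work in other areas. The rules that we obtain for convex programs parallel those for conditional imprecise probabilities, in particular the generalized Bayes rule; see Williams [17] and Walley [16]. The patterns of positive weights turn out to be the path independent choice functions studied by Aizerman and Malishevski [1]. Koshevoy [12] identified these with the extreme point maps of the convex geometries of Edelman and Jamison [7]. Chalopin et al. [3] represented every convex geometry by the orthants that meet a convex cone. To our knowledge, the realization of these structures by multiple objective programs is new. Our upper bounds start from a standard use of Helly's theorem, which Ehrgott and Nickel [8] applied to the different question of how many objectives must be examined at a time to decide Pareto optimality.

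We consider the multiple objective program

$$\min\ \{\Phi^q(x),\ q\in\mathcal Q\}\quad\text{subject to } x\in F, \tag{MOP}$$

where $\mathcal Q=\{1,\dots,Q\}$, $Q\ge2$, and $\Phi=(\Phi^1,\dots,\Phi^Q)$ is real-valued. We call (MOP) *convex* if $F=\{x\in\mathbb R^n: f^j(x)\le0,\ j\in\mathcal P\}$, where $\mathcal P$ is finite and all $\Phi^q$ and $f^j$ are finite convex functions on $\mathbb R^n$. It is *unconstrained* if $F=\mathbb R^n$. Inequalities between vectors are componentwise. A point $x^*\in F$ is a *Pareto point* if $x\in F$ and $\Phi(x)\le\Phi(x^*)$ imply $\Phi(x)=\Phi(x^*)$.

In Section 2 we attach a cone of weights to every set of objectives and relate it to both Lagrangians of [9]. In Section 3 we characterize these cones and their supports for convex programs, and study the role of the number of variables. Section 4 treats general nonconvex programs and compact mixed-integer convex programs. Section 5 concludes the paper.

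## 2. Weights for a Partition of the Objective Functions

Let $x^*$ be a Pareto point. Subtracting constants, we assume throughout that $\Phi(x^*)=0$. The letters $I$ and $J$ denote nonempty subsets of $\mathcal Q$. We regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^Q$, and write $v_I$ for the projection of $v$ onto it. Further, $\mathbf 1$ is the vector of ones, $e_i$ is a unit vector, $v^+$ and $v^-$ are the positive and negative parts of $v$, and $\|\cdot\|$ is the Euclidean norm.

Keeping the objectives outside $I$ as constraints gives the subproblem

$$\min\ \{\Phi^i(x),\ i\in I\}\quad\text{subject to } x\in F_I:=\{x\in F:\Phi^q(x)\le0\ \ \forall q\notin I\}. \tag{MOP($I$)}$$

The *weight cone* $\Lambda(I)$ consists of all $\lambda\in\mathbb R^I_+$ for which there is an $r\ge0$ with

$$\lambda\cdot\Phi(x)+r\|\Phi(x)^+\|^2\ge0\qquad\forall x\in F_I. \tag{1}$$

It is a convex cone. The objectives that can receive positive weight form the set

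$$C(I):=\{i\in I:\lambda_i>0\text{ for some }\lambda\in\Lambda(I)\}.$$

We call the map $C$ the *pattern* of $x^*$, and we call $I$ *dualizable* if $C(I)=I$. Since weight vectors can be added, this means that some $\lambda\in\Lambda(I)$ is positive on all of $I$.

The Charnes–Cooper scalarization of (MOP($I$)) minimizes $\sum_{i\in I}\Phi^i$ over $F_I$ subject to $\Phi_I\le0$. Its augmented Lagrangian is

$$L_a^I(x,y,r)=\sum_{i\in I}\Big[\Phi^i(x)+\min_{v_i\ge\Phi^i(x)}(y_iv_i+rv_i^2)\Big],\qquad y\in\mathbb R^I,\ r>0. \tag{2}$$

The minimum is attained at $v_i=\max\{\Phi^i(x),-y_i/(2r)\}$, so for $I=\mathcal Q$ this is function (24) of [9].

LEMMA 1. *The set $I$ is dualizable if and only if there are $y^*\in\mathbb R^I$ and $r^*>0$ such that*

$$L_a^I(x^*,y,r)\le L_a^I(x^*,y^*,r^*)\le L_a^I(x,y^*,r^*) \tag{3}$$

*for all $x\in F_I$, $y\in\mathbb R^I$ and $r>0$.*

*Proof.* We have $L_a^I(x^*,y,r)=-\|y^-\|^2/(4r)$. Thus (3) says that $y^*\ge0$ and $L_a^I(\cdot,y^*,r^*)\ge0$ on $F_I$. For $x\in F_I$ put $u=\Phi_I(x)$ and $s=\|u^+\|=\|\Phi(x)^+\|$.

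($\Rightarrow$) After scaling, (1) holds with some $\lambda\ge\mathbf 1_I$ and $r>0$. For $y^*=\lambda-\mathbf 1_I$ we get $L_a^I(x,y^*,r)\ge\lambda\cdot u+rs^2\ge0$.

($\Leftarrow$) Put $\lambda=\mathbf 1_I+y^*$ and $c=\|\lambda\|+r^*$. The choices $v=u$ and $v=u^+$ in (2) give, respectively,

$$\lambda\cdot u+r^*\|u\|^2\ge0,\qquad \|u^-\|\le\lambda\cdot u^++r^*s^2\le c\max\{s,s^2\}.$$

If $s\le1$, then $\lambda\cdot u\ge-r^*(1+c^2)s^2$. If $s>1$, then $\lambda\cdot u\ge-\|\lambda\|cs^2$. Hence $\lambda\in\Lambda(I)$. □

For convex programs we use the theorem of the alternative of Fan et al. [10] and its consequence, Slater's multiplier rule. Let $g_0,\dots,g_m$ be finite convex functions on a nonempty convex set $X$.

- (A) If no $x\in X$ satisfies $g_j(x)<0$ for all $j\ge1$, then $\sum_{j\ge1}\nu_jg_j\ge0$ on $X$ for some nonzero $\nu\ge0$.
- (B) If such an $x$ exists and $g_0\ge0$ on $\{x\in X:g_j(x)\le0\ \forall j\ge1\}$, then $g_0+\sum_{j\ge1}\nu_jg_j\ge0$ on $X$ for some $\nu\ge0$.

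Following [9], let $\mathcal P^<$ be the set of $j\in\mathcal P$ such that $f^j(x)<0$ for some $x\in F$ with $\Phi(x)\le0$. Put

$$L(x,\lambda,\mu)=\lambda\cdot\Phi(x)+\sum_{j\in\mathcal P^<}\mu_jf^j(x),$$

$$\tilde S_I=\{x\in\mathbb R^n:\Phi^q(x)\le0\ \ \forall q\notin I,\quad f^j(x)\le0\ \ \forall j\in\mathcal P\setminus\mathcal P^<\}.$$

The next lemma shows that the nonzero elements of $\Lambda(I)$ are exactly the weights in [9, Corollary 2].

LEMMA 2. *Let* (MOP) *be convex and $\lambda\in\mathbb R^I_+$. The following statements are equivalent:*

1. *$\lambda\in\Lambda(I)$.*
2. *$\lambda\cdot\Phi\ge0$ on $F_I$.*
3. *There is a $\mu^*\ge0$ such that $L(x^*,\lambda,\mu)\le L(x^*,\lambda,\mu^*)\le L(x,\lambda,\mu^*)$ for all $\mu\ge0$ and $x\in\tilde S_I$.*

*In particular, $\Lambda(I)$ is closed.*

*Proof.* For $x\in F_I$ and $0<s\le1$, the point $x_s=x^*+s(x-x^*)$ lies in $F_I$, and $\Phi(x_s)\le s\Phi(x)$. Applying (1) to $x_s$, dividing by $s$ and letting $s\to0$ shows that 1 implies 2. The converse is immediate.

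Averaging the points in the definition of $\mathcal P^<$ gives a point of $\tilde S_I$ at which all $f^j$, $j\in\mathcal P^<$, are negative. If 2 holds, then (B) provides $\mu^*\ge0$ with $L(\cdot,\lambda,\mu^*)\ge0$ on $\tilde S_I$. Since $L(x^*,\lambda,\mu)\le0$ for all $\mu\ge0$, statement 3 follows. Conversely, 3 with $\mu=0$ gives $0\le L(x,\lambda,\mu^*)\le\lambda\cdot\Phi(x)$ for $x\in F_I$. □

The following facts need no convexity.

LEMMA 3.

1. *$C(\{i\})=\{i\}$ for every $i\in\mathcal Q$.*
2. *If $I\subseteq J$ and $\lambda\in\Lambda(J)$, then $\lambda_I\in\Lambda(I)$. Hence $C(J)\cap I\subseteq C(I)$, and nonempty subsets of dualizable sets are dualizable.*
3. *Let $i\in I$. If for every small $s>0$ some $x\in F$ satisfies $\Phi(x)\le2s^2\mathbf 1_I-se_i$, then $i\notin C(I)$.*

*Proof.* Pareto optimality gives $\Phi^i\ge0$ on $F_{\{i\}}$, which proves 1. For 2, note that $F_I\subseteq F_J$ and $\lambda_I\cdot\Phi\ge\lambda\cdot\Phi$ on $F_I$. The points in 3 lie in $F_I$, and at these points the left side of (1) is at most $-\lambda_is+O(s^2)$. □

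We shall also estimate the numbers

$$h=\min\{Q-|I|: I\text{ is dualizable}\},\qquad \kappa=\min\{k:\mathcal Q\text{ is a union of }k\text{ dualizable sets}\}.$$

The first counts the objectives that must be kept as constraints. The second counts the saddle point conditions (3) needed to certify Pareto optimality, since condition (3) for $I$ shows that $\Phi_I(x)=0$ whenever $x\in F$ and $\Phi(x)\le0$. By Lemma 3, $\kappa\le h+1\le Q$. The saddle point in [9, Theorem 5] corresponds to $h=0$ and $\kappa=1$.

## 3. Convex Problems

We first describe all possible families of weight cones.

THEOREM 1. *For every nonempty $I\subseteq\mathcal Q$ let $K(I)\subseteq\mathbb R^I_+$ be a nonempty closed convex cone. There is a Pareto point of a convex* (MOP) *with $\Lambda(I)=K(I)$ for all $I$ if and only if the following hold for all $I\subseteq J$:*

- (W1) *$K(I)\ne\{0\}$.*
- (W2) *If $\lambda\in K(J)$, then $\lambda_I\in K(I)$.*
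- (W3) *If $\lambda_I\ne0$ for every nonzero $\lambda\in K(J)$, then every element of $K(I)$ has the form $\lambda_I$ with $\lambda\in K(J)$.*

*The program can be chosen with convex quadratic objectives and a closed convex cone as feasible set, polyhedral if all $K(I)$ are polyhedral. Alternatively, it can be chosen unconstrained, with possibly nonsmooth objectives in $Q-1$ variables.*

*Proof.* ($\Rightarrow$) Rule (W1) is [9, Corollary 2] and follows from (A). Rule (W2) is part of Lemma 3. For (W3) we may assume $I\ne J$. If no point of $F_J$ made all $\Phi^q$, $q\in J\setminus I$, negative, then (A) would give a nonzero $\nu\in\Lambda(J)$ with $\nu_I=0$. So such a point exists. For $\lambda\in\Lambda(I)$, rule (B) with $g_0=\lambda\cdot\Phi$ and $X=F_J$ gives $\nu\in\mathbb R_+^{J\setminus I}$ with $\lambda+\nu\in\Lambda(J)$.

($\Leftarrow$) For each nonempty $G\subseteq\mathcal Q$ introduce a vector variable $t^G$ in the dual cone

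$$K(G)^*=\{d\in\mathbb R^G:\lambda\cdot d\ge0\ \ \forall\lambda\in K(G)\}.$$

Let $F$ be the product of these cones, which can be described by the convex constraint $\operatorname{dist}(t,F)\le0$. Define

$$\Phi(t)=\sum_G\big(t^G+\|t^G\|^2\mathbf 1_G\big).$$

For $t\in F\setminus\{0\}$ let $U$ be the union of the sets $G$ with $t^G\ne0$. If $J\supseteq U$ and $\nu\in K(J)$, then (W2) gives $\nu\cdot t^G\ge0$ for all $G$. Therefore

$$\nu\cdot\Phi(t)\ge0,\quad\text{with strict inequality if }\nu_U\ne0. \tag{4}$$

Taking $J=U$ and using (W1), we see that $\Phi(t)$ has a positive component. Hence $0$ is a Pareto point.

Let $\lambda\in K(I)$ and $t\in F_I\setminus\{0\}$, and put $J=I\cup U$. A nonzero $\nu\in K(J)$ with $\nu_I=0$ would satisfy $\nu\cdot\Phi(t)>0$ by (4). This is impossible because $t\in F_I$. Thus (W3) provides $\nu\in K(J)$ with $\nu_I=\lambda$, and

$$\lambda\cdot\Phi(t)\ge\nu\cdot\Phi(t)\ge0.$$

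This proves $K(I)\subseteq\Lambda(I)$.

Conversely, let $\lambda\in\Lambda(I)$ and $d\in K(I)^*$. Set $t^I=sd$ with $s>0$, and set all other variables to zero. This point lies in $F_I$, so $s\lambda\cdot d+O(s^2)\ge0$. Hence $\lambda\cdot d\ge0$, and $\lambda\in K(I)$ by the bipolar theorem.

It remains to reduce the number of variables. Let $F'$ be the intersection of $F$ with the closed unit ball. By the segment argument in Lemma 2, replacing $F$ by $F'$ does not change the cones. The set $A=\Phi(F')+\mathbb R^Q_+$ is closed, convex and bounded below, and it contains $\mathbb R_+^Q$. Hence

$$\tau(z)=\min\{s:z+s\mathbf 1\in A\}$$

is a finite convex function, and $\tau(0)=0$ by Pareto optimality. Put $\Psi(z)=z+\tau(z)\mathbf 1$ for $z\in\mathbb R^{Q-1}\times\{0\}$. Then $\Psi(z)\in A$, and $\Psi(y-y_Q\mathbf 1)\le y$ for every $y\in A$. So the image of $\Psi$ plus $\mathbb R^Q_+$ is again $A$. The set $A$ determines whether the value $0$ is Pareto optimal, and it determines the cones through

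$$\Lambda(I)=\{\lambda\in\mathbb R^I_+:\lambda\cdot y\ge0\text{ for all }y\in A\text{ with }y_q\le0\ \ \forall q\notin I\}.$$

Thus the unconstrained program with objectives $\Psi$ has the required cones at $0$. □

We note that [9, Corollary 3] would add a further rule, namely that $\Lambda(I)$ contains a unit vector. That statement needs the index in it to depend on $x$. For $\Phi(x)=(x,-x)$ on $\mathbb R$, the cone $\Lambda(\{1,2\})$ is the ray through $(1,1)$.

We turn to the positive weights. By a *selection* we mean a map $D$ that assigns a subset $D(I)\subseteq I$ to every nonempty $I\subseteq\mathcal Q$.

THEOREM 2. *A selection $D$ is the pattern of a Pareto point of a convex* (MOP) *if and only if the following hold for all $I\subseteq J$:*

- (C1) *$D(I)\ne\emptyset$.*
- (C2) *$D(J)\cap I\subseteq D(I)$.*
- (C3) *If $D(J)\subseteq I$, then $D(I)=D(J)$.*

*The program can be chosen unconstrained, either with separable convex quadratic objectives in at most $Q2^Q$ variables, or with $C^\infty$ convex objectives in at most $2Q$ variables.*

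*Proof.* ($\Rightarrow$) Rules (C1) and (C2) follow from (W1) and (W2). If $C(J)\subseteq I\subseteq J$, then $\lambda_I=\lambda$ for all $\lambda\in\Lambda(J)$. Rules (W2) and (W3) then give $\Lambda(I)=\Lambda(J)$, which proves (C3).

($\Leftarrow$) Let $T=\{(i,G):i\in G\setminus D(G)\}$. If $T$ is empty, take $\Phi=0$. Otherwise, define

$$\Phi(t)=\sum_{(i,G)\in T}\big(t_{i,G}^2\mathbf 1_G-t_{i,G}e_i\big),\qquad t\in\mathbb R^T.$$

For $t\ne0$ let $U$ be the union of the sets $G$ with $t_{i,G}\ne0$ for some $i$. Suppose $J\supseteq U$ and $q\in D(J)$. By (C2), no pair $(q,G)\in T$ has $G\subseteq U$. Consequently,

$$J\supseteq U,\ q\in D(J)\quad\Longrightarrow\quad\Phi^q\ge0,\ \text{ and }\ \Phi^q>0\text{ if }q\in U, \tag{5}$$

where $\Phi$ is evaluated at the given point. With $J=U$, (5) and (C1) show that $0$ is a Pareto point.

Now suppose the point lies in $F_I$, and put $J=I\cup U$. By (5), $D(J)$ contains no element of $U\setminus I$. So $D(J)\subseteq I$, and $D(J)=D(I)$ by (C3). Using (5) again, $\Phi^q\ge0$ on $F_I$ for every $q\in D(I)$. Hence $D(I)\subseteq C(I)$. For $i\in I\setminus D(I)$, the vectors $s^2\mathbf 1_I-se_i$ are values of $\Phi$, so $i\notin C(I)$ by Lemma 3. Thus $C=D$.

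For the second realization, let $R=\mathcal Q\setminus D(\mathcal Q)$. By (C2), $(i,G)\in T$ implies $i\in R$. Let $\Gamma\subseteq\mathbb R^Q\times\mathbb R^R$ be the cone generated by the vectors $(\mathbf 1_G,e_i)$, $(i,G)\in T$. It is described by finitely many inequalities $a_l\cdot(u,v)\le0$. Choose a $C^\infty$ convex function $\theta$ that vanishes on $(-\infty,0]$ and is positive elsewhere, and define

$$\Phi^q(u,v)=u_q^2-v_q+\sum_l\theta\big(a_l\cdot(u,v)\big),$$

where $v_q=0$ for $q\notin R$. For $q\in D(\mathcal Q)$, the function $\Phi^q$ is nonnegative, and it is positive outside $\Gamma$.

At a nonzero point $\sum t_{i,G}(\mathbf 1_G,e_i)$ of $\Gamma$, with $t\ge0$, implication (5) holds with $U$ defined as before. Hence $0$ is a Pareto point. The values $s^2\mathbf 1_G-se_i$, $s>0$, are again attained, so $C(I)\subseteq D(I)$ for all $I$. If $D(\mathcal Q)\not\subseteq I$, then $F_I\subseteq\Gamma$, and the preceding argument gives $D(I)\subseteq C(I)$. If $D(\mathcal Q)\subseteq I$, then $D(I)=D(\mathcal Q)$ consists of nonnegative objectives, and the same inclusion holds. □

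By [12], the selections satisfying (C1)–(C3) are exactly the extreme point maps of convex geometries on $\mathcal Q$. The families of dualizable sets of convex programs are therefore exactly the families of nonempty convexly independent sets of convex geometries. The restriction is already visible for pairs of objectives.

COROLLARY 1. *A graph on $\mathcal Q$ has as its edges the nondualizable pairs at a Pareto point of some convex* (MOP) *if and only if it is the comparability graph of a partial order. In particular, a cycle of length five cannot occur.*

*Proof.* For $i\ne j$ write $i\prec j$ if $C(\{i,j\})=\{i\}$. By (C1), every nondualizable pair is oriented in exactly one way. If $i\prec j\prec k$, then (C1) and (C2) give $C(\{i,j,k\})=\{i\}$, and (C3) gives $i\prec k$. Conversely, for any partial order, the selection of the minimal elements of $I$ satisfies (C1)–(C3). □

The quadratic realization in Theorem 2 may use exponentially many variables. This cannot be avoided, even with polynomials of arbitrary degree.

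THEOREM 3. *There is a constant $c>0$ such that, for every $Q\ge6$, some selection satisfying* (C1)–(C3) *is not the pattern of a Pareto point of any unconstrained program with real-analytic convex objectives in fewer than $c\,2^{Q/2}Q^{-5/4}$ variables.*

*Proof.* Let $k=Q-2$, $B=\{1,\dots,k\}$ and $\mathcal Q=B\cup\{a,b\}$. Let $\mathcal H$ be a nonempty family of subsets of $B$ of size $\lfloor k/2\rfloor\ge2$. Define $D(I)$ to consist of

- all elements of $I\cap B$;
- the element $a$, if $a\in I$ and $B\setminus I\ne\emptyset$;
- the element $b$, if $b\in I$ and $B\setminus I$ contains a member of $\mathcal H$.

Rules (C1) and (C2) are immediate. Rule (C3) holds because $D(J)\subseteq I\subseteq J$ forces $I\cap B=J\cap B$.

Suppose real-analytic convex functions on $\mathbb R^n$ realize $D$ at $x^*=0$. For $j\in B$ we have $a\in C(\mathcal Q\setminus\{j\})$ but $a\notin C(\mathcal Q)$. So the hypothesis of (W3) fails for these two sets, which means that $e_j\in\Lambda(\mathcal Q)$. Thus $\Phi^j\ge0$ on $\mathbb R^n$, and $\nabla\Phi^j(0)=0$. The zero set $V_j$ of $\Phi^j$ is convex. By analyticity it contains the line through any two of its points, so it is a linear subspace.

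For nonempty $H\subseteq B$ put $W_H=\sum_{j\in H}V_j^\perp$, and let $g_a$ and $g_b$ be the gradients of $\Phi^a$ and $\Phi^b$ at $0$. Then $F_{\mathcal Q\setminus H}=W_H^\perp$. By Lemma 2, a vector $\lambda\in\mathbb R_+^{\mathcal Q\setminus H}$ lies in $\Lambda(\mathcal Q\setminus H)$ if and only if

$$\lambda_ag_a+\lambda_bg_b\in W_H.$$

For $H=\{j\}$ there is such a vector with $\lambda_a>0$, and necessarily $\lambda_b=0$. Hence $g_a\in V_j^\perp$ for every $j\in B$. For $|H|=\lfloor k/2\rfloor$ it follows that

$$H\in\mathcal H\iff g_b\in W_H. \tag{6}$$

Relation (6) describes $\mathcal H$ by a monotone span program, and we count such programs by the method of Rónyai et al. [14]. Their Theorem 1.1 states that $N$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{Nd+v}{v}\le(Nd+1)^v$ zero patterns. Here a zero pattern records which of the polynomials vanish at a point.

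Write $V_j^\perp$ as the range of an $n\times n$ matrix $A_j$, and put $M_H=\sum_{j\in H}A_jA_j^\top$. The right side of (6) holds exactly when $M_H$ and $M_H+g_bg_b^\top$ have the same rank. The rank of a real symmetric matrix is determined by which coefficients of its characteristic polynomial vanish. Thus $\mathcal H$ is determined by the zero pattern of at most $2^{k+1}n$ polynomials of degree at most $2n$ in the $kn^2+n$ entries of the $A_j$ and $g_b$.

Let $n$ be the least number of variables that suffices for every $\mathcal H$, adding unused variables where needed. Then

$$2^{\binom{k}{\lfloor k/2\rfloor}}-1\le(2^{k+2}n^2+1)^{kn^2+n}.$$

Since $n\le Q2^Q$ by Theorem 2, the logarithm of the right side is $O(k^2n^2)$. The logarithm of the left side is at least a constant times $2^k/\sqrt k$. The claim follows. □

With few variables, on the other hand, most objectives can be dualized together. Write $\sigma=\sum_{q\in\mathcal Q}\Phi^q$.

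LEMMA 4. *Let $X\subseteq\mathbb R^n$ and the functions $\Phi^q$ be convex. Suppose that $\{x\in X:\Phi(x)\le0\}$ is nonempty and that $\Phi=0$ on it. Then there is an $H\subseteq\mathcal Q$ with $|H|\le n$ such that $\sigma\ge0$ on $\{x\in X:\Phi_H(x)\le0\}$.*

*Proof.* The convex sets $\{x\in X:\sigma(x)<0\}$ and $\{x\in X:\Phi^q(x)\le0\}$, $q\in\mathcal Q$, have empty intersection. By Helly's theorem, so do at most $n+1$ of them. The first set must be among these, because the others have a common point. □

THEOREM 4. *At every Pareto point of a convex* (MOP) *in $n$ variables,*

$$h\le\min\{Q-1,n\},\qquad\kappa\le\min\{Q,n+1\}.$$

*For all $Q\ge2$ and $n\ge1$, both bounds are attained by one program with convex quadratic objectives on $[0,1]^n$.*

*Proof.* We may assume $n<Q$ for the upper bounds. Take $H$ from Lemma 4 with $X=F$, and put $I=\mathcal Q\setminus H$. On $F_I$ we have $\mathbf 1_I\cdot\Phi\ge\sigma\ge0$, so $I$ is dualizable.

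For the lower bounds, let $B=\{b_1,\dots,b_k\}\subsetneq\mathcal Q$ with $0\le k\le n$. With the convention $x_0=0$, define

$$\varphi_B^{b_l}(x)=x_l^2-x_{l-1}\quad(1\le l\le k),\qquad\varphi_B^q(x)=-x_k\quad(q\notin B). \tag{7}$$

If $\varphi_B(x)\le0$, then successively $x_1=\dots=x_k=0$, and so $\varphi_B(x)=0$. Thus $0$ is a Pareto point.

Let $l\le k$, $q\notin\{b_1,\dots,b_l\}$ and $0<s\le1$. Put $m=l'-1$ if $q=b_{l'}$, and $m=k$ if $q\notin B$. The point with $x_l=\dots=x_m=s$ and all other coordinates zero satisfies

$$\varphi_B(x)\le s^2e_{b_l}-se_q. \tag{8}$$

By Lemma 3, no pair that meets $B$ is dualizable. Every dualizable set is therefore a singleton or a subset of $\mathcal Q\setminus B$. Hence $h\ge k$ and $\kappa\ge k+1$. Now take $k=\min\{Q-1,n\}$. □

EXAMPLE 1. In [9, Example 1] the objectives are $(-x_1+x_2,\ x_1^2+x_2^2,\ x_2)$, the point $x^*=(0,0)$ is Pareto, and $(0,-s)$ is feasible for $0\le s\le1$. It is observed there that $\{1,2\}$ has no positive weights. The whole pattern is as follows.

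If $2\notin I$, then $F_I=\{x^*\}$ and $C(I)=I$. If $2\in I$, then $C(I)=\{2\}$, because $\Phi^2\ge0$ and $\Phi(0,-s)=(-s,s^2,-s)$. Thus $C$ selects the minimal elements of the order $2\prec1$, $2\prec3$. We have $h=1$ and $\kappa=2$, with the cover $\{2\},\{1,3\}$.

## 4. Nonconvex Problems

Without convexity, the augmented Lagrangian restores neither (C1) nor (C3). The only restrictions on the pattern are those in the first two parts of Lemma 3.

THEOREM 5. *A selection $D$ is the pattern of a Pareto point of some* (MOP) *if and only if it satisfies* (C2) *and $D(\{i\})=\{i\}$ for all $i$. The program can be chosen unconstrained, with objectives that are polynomials in one variable and bounded below.*

*Proof.* Necessity follows from Lemma 3. For sufficiency, list the pairs $(i,G)$ with $i\in G\setminus D(G)$ as $(i_k,G_k)$, $k=1,\dots,N$. If there are none, take $\Phi=0$. Each $G_k$ has at least two elements. By Hermite interpolation there are polynomials $P^q$ such that, for every $k$,

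$$P^q(k+s)=O(s^5)+\begin{cases}-s,&q=i_k,\\ s^2,&q\in G_k\setminus\{i_k\},\\ -s^4,&q\notin G_k.\end{cases} \tag{9}$$

Choose $0<\delta<1/2$ such that, for all $k$ and $|s|<\delta$,

$$P^q(k+s)\ge s^2/2\quad(q\in G_k\setminus\{i_k\}),\qquad P^q(k+s)\ge-2s^4\quad(q\ne i_k). \tag{10}$$

Let $g(x)=\prod_k(x-k)^{2m}$, where $m\ge3$ and $\deg g>\deg P^q$ for all $q$. The quotients $P^q/g$ are bounded outside the intervals $(k-\delta,k+\delta)$. Hence, for large $M>0$, all the polynomials $\Phi^q=P^q+Mg$ are positive outside these intervals. They still satisfy (9) and (10). Thus $\Phi(x)\le0$ only at $x=1,\dots,N$, where $\Phi=0$, and $x^*=1$ is a Pareto point.

By (9) and Lemma 3, $i_k\notin C(G_k)$. This proves $C(I)\subseteq D(I)$ for all $I$.

Conversely, let $q\in D(I)$. We show that $\Phi^q+8\|\Phi^+\|^2\ge0$ on $F_I$. Only points $k+s\in F_I$ with $0<|s|<\delta$ need to be considered. At such a point, (10) forces $G_k\setminus\{i_k\}\subseteq I$. If $q=i_k$, then $G_k\subseteq I$, and (C2) gives $i_k\in D(G_k)$, a contradiction. So $q\ne i_k$, and (10) yields $\Phi^q\ge-2s^4$ and $\|\Phi^+\|^2\ge s^4/4$. Hence $e_q\in\Lambda(I)$. □

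In particular, every family of nonempty sets that contains the singletons and is closed under taking nonempty subsets is a family of dualizable sets. To see this, put $D(I)=I$ for its members and $D(I)=\emptyset$ otherwise.

A bound like that of Theorem 4 does survive when the nonconvexity comes from integer variables. The Helly number of $\mathbb Z^p\times\mathbb R^n$ is $2^p(n+1)$ [2], so the argument of Lemma 4 gives $h\le2^p(n+1)-1$. Using the quadratic term in (1), we obtain the exact bound.

THEOREM 6. *Let $p,n\ge1$, let the $\Phi^q$ be convex on $\mathbb R^{p+n}$, and let $F=X\cap(\mathbb Z^p\times\mathbb R^n)$ with $X$ compact and convex. At every Pareto point,*

$$h\le\min\{Q-1,2^pn\},\qquad\kappa\le\min\{Q,2^pn+1\}.$$

*For all $Q\ge2$ and $p,n\ge1$, both bounds are attained by one such program with $X=[0,1]^{p+n}$.*

*Proof.* We may assume $2^pn<Q$ for the upper bounds. Let $Z$ be the set of $z\in\mathbb Z^p$ for which some $(z,x)\in X$ satisfies $\Phi(z,x)\le0$. It is finite and nonempty. Say that $H\subseteq\mathcal Q$ *controls* $z\in Z$ if $\sigma(z,x)\ge0$ whenever $(z,x)\in X$ and $\Phi_H(z,x)\le0$. By Lemma 4, every $z\in Z$ is controlled by a set $H_z$ with $|H_z|\le n$.

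For $z,z'\in Z$ write $z\succeq z'$ if

$$z=\alpha z'+(1-\alpha)w\quad\text{for some }\alpha\in(0,1],\ w\in\operatorname{conv}Z.$$

This relation is reflexive and transitive. We claim that if $H$ controls $z$ and $z\succeq z'$, then $H$ controls $z'$. Otherwise some $(z',x')\in X$ has $\Phi_H\le0$ and $\sigma<0$. By convexity, some $(w,x_w)\in X$ has $\Phi\le0$. The point $\alpha(z',x')+(1-\alpha)(w,x_w)$ then has integer part $z$ and satisfies $\Phi_H\le0$ and $\sigma<0$, a contradiction.

Choose one representative from each equivalence class of maximal elements of $(Z,\succeq)$. No two representatives are congruent modulo 2. Indeed, their midpoint would belong to $Z$ and lie above both in this relation, so maximality would make them equivalent. There are thus at most $2^p$ representatives. Let $H$ be the union of their sets $H_z$. Then $|H|\le2^pn$, and $H$ controls every element of $Z$.

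Put $I=\mathcal Q\setminus H$. At points of $F_I$ with $z\in Z$ we have $\mathbf 1_I\cdot\Phi\ge\sigma\ge0$. The points of $F_I$ with $z\notin Z$ form a compact set on which $\|\Phi^+\|>0$. Hence (1) holds with $\lambda=\mathbf 1_I$ for large $r$, and $I$ is dualizable.

For the lower bounds let $m=\min\{Q-1,2^pn\}$. Partition $\{1,\dots,m\}$ into possibly empty blocks $B_z$, $z\in\{0,1\}^p$, each of size at most $n$. With the functions (7), define

$$\Phi^q(w,x)=\max_{z\in\{0,1\}^p}\Big\{\varphi^q_{B_z}(x)-2\sum_{l:z_l=0}w_l-2\sum_{l:z_l=1}(1-w_l)\Big\}.$$

These functions are convex. Since $|\varphi^q_{B_z}|\le1$ on $[0,1]^n$, we have $\Phi(z,x)=\varphi_{B_z}(x)$ at every feasible point. Hence the origin is a Pareto point. By (8) and Lemma 3, no pair that meets $\{1,\dots,m\}$ is dualizable. As in Theorem 4, $h\ge m$ and $\kappa\ge m+1$. □

EXAMPLE 2. For general polynomial programs, $h$ cannot be bounded in terms of the degree and the number of variables. Let $Q\ge3$ and $\cos^2(\pi/Q)<c<\cos(\pi/Q)$. In polar coordinates $(\rho,\vartheta)$ on $F=\mathbb R^2$, consider the quadratic forms

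$$\Phi^q=\rho^2\big(\cos(2\vartheta-2\pi q/Q)-c\big),\qquad q\in\mathcal Q.$$

At every nonzero point one of them is positive, so the origin is a Pareto point. On the ray $\vartheta=\pi q/Q$ we have $\Phi^q=(1-c)\rho^2$, and every other objective is at most $-\gamma\rho^2$, where $\gamma=c-\cos(2\pi/Q)>1-c$.

Let $|I|\ge2$ and $0\ne\lambda\in\mathbb R^I_+$, and choose $q\in I$ of least weight. The corresponding ray lies in $F_I$. On it, $\lambda\cdot\Phi$ is a negative multiple of $\rho^2$, whereas $\|\Phi^+\|^2=O(\rho^4)$. Hence $\Lambda(I)=\{0\}$ whenever $|I|\ge2$, and so $h=Q-1$ and $\kappa=Q$.

## 5. Conclusion

For convex programs, the existence of weights proved in [9] can be supplemented by the restriction rule (W2) and the extension rule (W3). Every family of closed convex cones obeying the three rules occurs, so no further rule holds for all convex programs. The positive weights follow an arbitrary convex geometry. For nonconvex programs and the augmented Lagrangian, they obey only (C2) and the condition on singletons. In the worst case, the number of objectives that must be kept as constraints is $\min\{Q-1,n\}$ for convex programs, $\min\{Q-1,2^pn\}$ for compact mixed-integer convex programs, and $Q-1$ in general.

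We have not characterized the weight cones themselves in the nonconvex case, or the convex patterns that occur with a prescribed small number of variables. The exponential rate in Theorem 3 is also not determined: our bounds place it between $2^{Q/2}$ and $2^Q$, up to polynomial factors.
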